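# A SHORT PROOF OF THE POINTWISE ADAPTATION THEOREM FOR BESOV CLASSES

Claude

*Autonomous unpublished manuscript*

*Abstract:* Cai (2003) determined the minimax rate, the penalty for superefficiency and the cost of adaptation for estimating a function or a derivative at a point over Besov classes. A short proof of these results is given, covering all $\ell^r$ risks and all derivatives at once. The upper bounds rest on a pathwise inequality: the error of soft thresholding differs from the thresholded noise by at most $\min(|\theta|,2\tau)$. The lower bounds follow from one linear inequality between two risks. An example shows that the "flat rate" property must be restricted to the interior of the class.

*Key words and phrases:* Adaptive estimation, Besov spaces, minimax rate, pointwise risk, soft thresholding, superefficiency, white noise model.

## 1. Introduction

When a function is estimated at a point, unknown smoothness costs a logarithmic factor in the risk. This was discovered by Lepski (1990) and developed by Brown and Low (1996), Lepski and Spokoiny (1997) and Tsybakov (1998). Cai (2003) established it for Besov classes, for every $\ell^r$ risk with $1\le r<\infty$, and for derivatives. His main result has two halves. Beating the minimax rate by a factor $B_n$ at one interior function inflates the maximum risk by a power of $\log B_n$, and wavelet soft thresholding adapts at the smallest cost this allows.

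The original lower bound passes through sufficiency, the Rao–Blackwell theorem and a constrained risk inequality, with separate arguments for $r=1$ and $r>1$. Duchi and Ruan (2018) later obtained a constrained risk inequality for general losses from the Cauchy–Schwarz inequality and the $\chi^2$-affinity.

The original upper bound follows the optimal recovery method of Donoho (1995). It solves a problem with bounded noise, splits the sample space, evaluates Gaussian tail moments, and applies the resulting oracle inequality to one part of a three-part risk decomposition. The minimax upper bound is a separate calculation. Other routes to adaptation use tests (Cai and Low (2005b)) or model selection (Laurent, Ludeña and Prieur (2008)). They require the analysis of a data-driven selection rule and do not treat the thresholding estimator.

In this paper the theorem is proved from two elementary observations.

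First, the identity minus soft thresholding is a clipping map, so it is bounded and 1-Lipschitz. This compares the error at any signal with the error at zero, for every value of the noise. Optimal recovery, the splitting of the sample space and the tail expansions are then unnecessary. The comparison also holds for the thresholds $0$ and $\infty$, so one calculation handles the retained, shrunk and discarded coefficients and gives both the minimax and the adaptive rate. The clipping property is a special case of the decomposition of Moreau (1965). For Gaussian noise and $r=2$, comparison with the risk at zero goes back to Donoho and Johnstone (1994), who work with the explicit risk function.

Second, a weighted sum of two risks can be bounded below using only the median of the likelihood ratio. No divergence is computed, and each lower bound of the theory is a choice of the weight. The device itself is not new. It is a weighted form of the two-point argument of Le Cam (1973), truncated likelihood ratios appear in the work of Lepski and Tsybakov cited above, and Cai (2003) uses such a truncation when $r=1$. The point here is that it suffices for every $r$ and replaces the constrained risk inequality by one line.

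Section 2 fixes notation and recalls the standard facts about wavelets that are needed. Section 3 states the two risk bounds and the minimax rate, and Section 4 states the adaptation theorem. All proofs are in Section 5.

## 2. Besov Classes and Wavelets

Throughout, $m\ge0$ is an integer, $1\le p\le\infty$, $0<q\le\infty$, $M>0$, and
$$\nu=\alpha-1/p>m,\qquad \gamma=\frac{\nu-m}{1+2\nu}\in(0,1/2).$$
Constants $C$ may depend on the fixed parameters of the problem and on the wavelet basis, but not on $n$ or on the function ranging over the class.

Fix an integer $d>\alpha$. Let $\Delta_u^df(t)=\sum_{k=0}^d(-1)^k\binom dk f(t+ku)$ and $\omega(f,u)=\|\Delta_u^df\|_{L^p[0,1-du]}$, with $\omega=0$ if $du>1$. Let $[f]$ be the $L^q((0,1),du/u)$ norm of $u^{-\alpha}\omega(f,u)$. The Besov norm and the Besov class are
$$\|f\|=\|f\|_p+[f],\qquad B^\alpha_{p,q}(M)=\{f:\|f\|\le M\}.$$
With $s=\min(1,q)$ we have $[f+g]^s\le[f]^s+[g]^s$.

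Take a compactly supported orthonormal wavelet basis of $L^2[0,1]$ with primary level $j_0$. Assume it is $K$-regular with $K>\alpha$, that is, it has $K$ vanishing moments and $K$ continuous derivatives. We list the scaling functions as an extra level, $\psi_{j_0-1,k}=\phi_{j_0,k}$, and write $\theta_{jk}=\int f\psi_{jk}$. For $t\in[0,1]$, $0\le l\le m$ and $f\in B^\alpha_{p,q}(M)$,
$$\sum_k|\psi^{(l)}_{jk}(t)|\le C2^{j(l+1/2)},\qquad |\theta_{jk}|\le C2^{-j(\nu+1/2)}.\tag{1}$$
The first bound holds because a bounded number of basis functions at each level have $t$ in their support. The second follows from the standard equivalence of $\|f\|$ with the $\ell^q$ norm of the sequence $2^{j(\nu+1/2)}\|\theta_{j\cdot}\|_{\ell^p}$, which Cai (2003) also takes as given. See Meyer (1992), DeVore and Popov (1988) and Cohen, Daubechies and Vial (1993).

By (1), the wavelet series and its first $m$ termwise derivatives converge absolutely and uniformly. Hence the continuous version of $f$ satisfies
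$$f^{(m)}(t)=\sum_{j,k}\theta_{jk}\psi^{(m)}_{jk}(t).\tag{2}$$

## 3. Risk Bounds and the Minimax Rate

The data are
$$dY(t)=f(t)\,dt+\sigma\,dW(t),\qquad 0\le t\le1,\quad \sigma=n^{-1/2},$$
where $W$ is a standard Brownian motion. Fix $t_0\in(0,1)$ and $1\le r<\infty$. For an estimator $T$ of $f^{(m)}(t_0)$, put
$$R(T,f)=E_f|T-f^{(m)}(t_0)|^r,\qquad \bar R(T)=\sup_{f\in B^\alpha_{p,q}(M)}R(T,f).$$

**Theorem 1.** (Lower Bound) *Let $\|f_0\|<M$. There is $c>0$ such that for all $n$, all $1<B\le e^n$ and all estimators $T$,*
$$\bar R(T)+B\,R(T,f_0)\ge c\Big(\frac{\log B}{n}\Big)^{r\gamma}.\tag{3}$$

For the upper bound, let $\eta_\tau(y)=\operatorname{sgn}(y)(|y|-\tau)_+$ for $0\le\tau\le\infty$. Thus $\eta_0$ is the identity and $\eta_\infty=0$. Let $y_{jk}=\int\psi_{jk}\,dY\sim N(\theta_{jk},\sigma^2)$, let $J$ be the integer with $n\le2^J<2n$, and let $\lambda=(r(2m+1)\log n)^{1/2}$. For $j_0\le j_1\le J$, define
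$$\hat T_{j_1}=\sum_{j,k}\eta_{\sigma\lambda_j}(y_{jk})\,\psi^{(m)}_{jk}(t_0),\qquad
\lambda_j=\begin{cases}0,&j<j_1,\\ \lambda,&j_1\le j<J,\\ \infty,&j\ge J.\end{cases}$$
The choice $j_1=j_0$ gives exactly the estimator in Theorems 5 and 6(iii) of Cai (2003).

**Theorem 2.** (Upper Bound) *For $n\ge3$ and $j_0\le j_1\le J$, with $C$ independent of $j_1$,*
$$\bar R(\hat T_{j_1})^{1/r}\le C\sigma2^{j_1(m+1/2)}+C\min\Big\{2^{-j_1(\nu-m)},\Big(\frac{\log n}{n}\Big)^{\gamma}\Big\}.\tag{4}$$

Write $j(\nu)=\lceil(\log_2n)/(1+2\nu)\rceil$, which lies in $[j_0,J]$ for large $n$.

**Corollary 1.**

(i) *The minimax risk satisfies $\inf_T\bar R(T)\asymp n^{-r\gamma}$. If $K>\nu+1$, the single estimator $\hat T_{j(\nu)}$ attains this rate over every Besov class with $\alpha-1/p=\nu$.*

(ii) *If $\bar R(T_n)=O(n^{-r\gamma})$, then $\liminf_n n^{r\gamma}R(T_n,f_0)>0$ whenever $\|f_0\|<M$.*

**Remark.** Corollary 1 corresponds to Theorems 1–3 and 6(i)–(ii) of Cai (2003). There the flat rate property (ii) is also stated for $\|f_0\|=M$. It can fail at such points, as shown in Section 5.3. The later formulation for Hölder classes in Cai and Low (2005a) refers to the interior only.

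## 4. Adaptation

We now state the main theorem. Part (i) is Theorems 4 and 8 of Cai (2003), part (ii) contains his Corollary 2, and part (iii) is his Theorem 5 and the upper bound in his Theorem 6(iii).

**Theorem 3.**

(i) *Let $B_n\to\infty$ and $n/\log B_n\to\infty$. Let $f_0\in B^\alpha_{p,q}(M')$ with $M'<M$. If $\limsup_n n^{r\gamma}B_nR(T_n,f_0)<\infty$, then*
$$\liminf_{n\to\infty}\Big(\frac n{\log B_n}\Big)^{r\gamma}\bar R(T_n)>0.$$

(ii) *If the maximum risk of $T_n$ over some other Besov class is $O(n^{-\beta})$ with $\beta>r\gamma$, then*
$$\liminf_{n\to\infty}\Big(\frac n{\log n}\Big)^{r\gamma}\bar R(T_n)>0.$$

(iii) *The estimator $\hat T_{j_0}$, which does not depend on $(\alpha,p,q,M)$, satisfies*
$$\limsup_{n\to\infty}\Big(\frac n{\log n}\Big)^{r\gamma}\bar R(\hat T_{j_0})<\infty$$
*for all $1\le p\le\infty$, $0<q\le\infty$, $m+1/p<\alpha<K$ and $M>0$.*

**Remark.** Suppose an upper bound $\nu^*$ on $\nu$ is known. Since $\gamma$ increases with $\nu$, (4) shows that $\hat T_{j(\nu^*)}$ attains the rate in (iii) for $\nu<\nu^*$ and the exact minimax rate for $\nu=\nu^*$. This is the refinement noted after Theorem 5 of Cai (2003).

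## 5. Proofs

### 5.1. A preparatory result

**Lemma 1.** *For all real $\theta,w$ and $0\le\tau\le\infty$,*
$$|\eta_\tau(\theta+w)-\theta-\eta_\tau(w)|\le\min(|\theta|,2\tau).\tag{5}$$
*Consequently, for $z\sim N(0,1)$ and $0\le\ell\le\infty$, with $C$ depending only on $r$,*
$$\big(E|\eta_{\sigma\ell}(\theta+\sigma z)-\theta|^r\big)^{1/r}\le\min(|\theta|,2\sigma\ell)+C\sigma e^{-\ell^2/(2r)}.\tag{6}$$

**Proof.** The map $\kappa(x)=x-\eta_\tau(x)$ clips $x$ to $[-\tau,\tau]$, so it is 1-Lipschitz and bounded by $\tau$. The left side of (5) equals $|\kappa(w)-\kappa(\theta+w)|$, which proves (5).

The standard normal density satisfies $\varphi(x+\ell)\le e^{-\ell^2/2}\varphi(x)$ for $x\ge0$. Therefore
$$E|\eta_\ell(z)|^r=2\int_0^\infty x^r\varphi(x+\ell)\,dx\le e^{-\ell^2/2}E|z|^r.$$
Since $\eta_{\sigma\ell}(\sigma z)=\sigma\eta_\ell(z)$, (6) follows from (5) by the triangle inequality in $L^r$. ∎

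**Remark.** The oracle inequality for arbitrary noise in Theorem 7 of Cai (2003) is not needed below, but it too follows from (5). The error is at most $\min(|\theta|,2\tau)$ when $|w|\le\tau$, and at most $|w|+\tau\le2|w|$ otherwise.

### 5.2. Proof of the main results

**Proof of Theorem 1.** Fix $g\in C_c^\infty(\mathbb R)$ with $\|g\|_2=1$ and $g^{(m)}(0)\ne0$. For $0<h\le1$, let $g_h(t)=h^\nu g((t-t_0)/h)$ on $[0,1]$. Since $\|\Delta^d_vg\|_{L^p(\mathbb R)}\le C\min(1,v^d)$, a change of variables gives
$$\|g_h\|_p\le Ch^\alpha,\qquad u^{-\alpha}\omega(g_h,u)\le C\min(v^{-\alpha},v^{d-\alpha}),\quad v=u/h.$$
The last function lies in $L^q((0,\infty),dv/v)$, so $[g_h]\le C$ uniformly in $h$. Thus a sufficiently small $\varepsilon\in(0,1]$ gives, for all $h$,
$$\|f_0+\varepsilon g_h\|\le\|f_0\|_p+C\varepsilon+\big([f_0]^s+(C\varepsilon)^s\big)^{1/s}\le M.$$

Take $h=(\log B/n)^{1/(1+2\nu)}$ and $f_1=f_0+\varepsilon g_h$, and write $\mu_i=f_i^{(m)}(t_0)$. Then
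$$\rho:=n\|f_1-f_0\|_2^2\le nh^{1+2\nu}=\log B,\qquad \delta:=|\mu_1-\mu_0|=\varepsilon|g^{(m)}(0)|\Big(\frac{\log B}n\Big)^{\gamma}.$$
Let $L=dP_{f_1}/dP_{f_0}$. By the Cameron–Martin formula, $\log L\sim N(\rho/2,\rho)$ under $P_{f_1}$, so $P_{f_1}(L\le B)\ge1/2$. On the event $\{L\le B\}$ we have $dP_{f_1}\le B\,dP_{f_0}$. Also $|T-\mu_1|^r+|T-\mu_0|^r\ge2(\delta/2)^r$ by convexity. Hence
$$R(T,f_1)+B\,R(T,f_0)\ge E_{f_1}\big[(|T-\mu_1|^r+|T-\mu_0|^r)\,I(L\le B)\big]\ge(\delta/2)^r,$$
which gives (3). ∎

**Proof of Theorem 2.** Put $a=m+1/2$ and $b=\nu-m$. For $f\in B^\alpha_{p,q}(M)$, the expansion (2), Minkowski's inequality, (6) and (1) give
$$R(\hat T_{j_1},f)^{1/r}\le C\sigma\sum_j2^{ja}e^{-\lambda_j^2/(2r)}+C\sum_j\min\big(2^{-jb},\,\sigma\lambda_j2^{ja}\big).$$
Since $e^{-\lambda^2/(2r)}=n^{-a}$, the first sum is at most $C(2^{j_1a}+2^{Ja}n^{-a})\le C2^{j_1a}$.

In the second sum the terms with $j<j_1$ vanish, so it is at most $C2^{-j_1b}$. For the other bound, let $x=(n/\log n)^{1/(1+2\nu)}$. Because $x<2^J$, the second sum is at most
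$$\sum_{2^j\le x}\sigma\lambda2^{ja}+\sum_{2^j>x}2^{-jb}\le C(\sigma\lambda x^a+x^{-b})\le C\Big(\frac{\log n}n\Big)^\gamma.$$
This proves (4). ∎

**Proof of Theorem 3.** For (i), take $B=B_n$ in (3), which is allowed for large $n$, and note that
$$B_nR(T_n,f_0)=O(n^{-r\gamma})=o\big((\log B_n/n)^{r\gamma}\big).$$
For (ii), apply (i) with $B_n=n^{\beta-r\gamma}$ and $f_0=0$, which belongs to every Besov class. For (iii), take $j_1=j_0$ in (4) and use $\gamma<1/2$. ∎

**Proof of Corollary 1.** With $f_0=0$ and $B=e$, (3) gives $(1+e)\bar R(T)\ge cn^{-r\gamma}$. With $j_1=j(\nu)$, both terms of (4) are $O(n^{-\gamma})$. A basis with $K>\nu+1$ serves every class with the given $\nu$, because $\alpha\le\nu+1$. This proves (i).

For (ii), suppose $\bar R(T_n)\le An^{-r\gamma}$ for large $n$. Choose the constant $B$ so that $c(\log B)^{r\gamma}=A+1$. Then (3) gives $R(T_n,f_0)\ge n^{-r\gamma}/B$ for large $n$. ∎

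### 5.3. Failure of the flat rate on the boundary

This example is not used above. It shows that the interior condition in Corollary 1(ii) and Theorem 3(i) cannot be dropped.

Let $m=0$, $p=q=\infty$, $0<\alpha<1$ and $d=1$, so that $[f]$ is the Hölder constant of $f$. The constant function $f_0\equiv M$ has norm $M$. For $f$ in the class, with $\bar f=\int_0^1f$,
$$|f(t_0)-\bar f|\le[f]\le M-\|f\|_\infty\le M-\bar f,$$
and hence $|f(t_0)-M|\le2(M-\bar f)$.

Let $\mathcal I$ be the closed interval with center $M$ and radius $2|M-Y(1)|$. Since $Y(1)=\bar f+\sigma W(1)$, the value $f(t_0)$ lies within $2\sigma|W(1)|$ of $\mathcal I$. Let $T_n$ be rate-optimal, and let $T_n'$ be the point of $\mathcal I$ nearest to $T_n$. Projection onto $\mathcal I$ is 1-Lipschitz, so
$$|T_n'-f(t_0)|\le|T_n-f(t_0)|+2\sigma|W(1)|.$$
Thus $T_n'$ is also rate-optimal. Under $f_0$, however, $|T_n'-M|\le2\sigma|W(1)|$. Therefore $R(T_n',f_0)=O(n^{-r/2})=o(n^{-r\gamma})$.

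## References

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524-2535.

Cai, T. T. (2003). Rates of convergence and adaptation over Besov spaces under pointwise risk. *Statist. Sinica* **13**, 881-902.

Cai, T. T. and Low, M. G. (2005a). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33**, 184-213.

Cai, T. T. and Low, M. G. (2005b). On adaptive estimation of linear functionals. *Ann. Statist.* **33**, 2311-2343.

Cohen, A., Daubechies, I. and Vial, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1**, 54-81.

DeVore, R. and Popov, V. (1988). Interpolation of Besov spaces. *Trans. Amer. Math. Soc.* **305**, 397-414.

Donoho, D. L. (1995). De-noising by soft-thresholding. *IEEE Trans. Inform. Theory* **41**, 613-627.

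Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* **81**, 425-455.

Duchi, J. C. and Ruan, F. (2018). A constrained risk inequality for general losses. arXiv:1804.08116.

Laurent, B., Ludeña, C. and Prieur, C. (2008). Adaptive estimation of linear functionals by model selection. *Electron. J. Statist.* **2**, 993-1020.

Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* **1**, 38-53.

Lepski, O. V. (1990). On a problem of adaptive estimation in white Gaussian noise. *Theory Probab. Appl.* **35**, 454-466.

Lepski, O. V. and Spokoiny, V. G. (1997). Optimal pointwise adaptive methods in nonparametric estimation. *Ann. Statist.* **25**, 2512-2546.

Meyer, Y. (1992). *Wavelets and Operators.* Cambridge University Press, Cambridge.

Moreau, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93**, 273-299.

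Tsybakov, A. B. (1998). Pointwise and sup-norm sharp adaptive estimation of functions on the Sobolev classes. *Ann. Statist.* **26**, 2420-2469.
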